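\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\mmdsqu}{\widehat{\mathrm{MMD}}{}_{\mathrm{U}}^2}
\newcommand{\tp}{^\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kt}{\tilde{\mathbf{K}}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\setX}{\mathbf{X}}
\newcommand{\setY}{\mathbf{Y}}
\newcommand{\setZ}{\mathbf{Z}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Unbiased MMD variance estimators from differences of rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{sd} gave unbiased, quadratic-time estimators for the variance of a
squared maximum mean discrepancy (MMD) estimator, and for that of the
difference of two such estimators with a sample in common.
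Their proof expands each variance into kernel moments of ten kinds
and estimates these one at a time.
This note obtains exactly the same two estimators from one observation:
the difference of two rows of a kernel matrix is a common shift plus
uncorrelated noise.
It follows that the sample variance of the rescaled row sums estimates the
leading part of the variance, and that the sample variance within a row
difference estimates both its bias and the remaining part.
\end{abstract}

For background on the MMD we refer to \citet{gretton}, and for the tests
that need its variance to \citet{bounliphone} and \citet{opt}.
Let $\setX$, $\setY$, $\setZ$ be independent i.i.d.\ samples from
$\mathbb P_X$, $\mathbb P_Y$, $\mathbb P_Z$, let $k$ be a symmetric kernel,
and write $(m)_p = m(m-1)\cdots(m-p+1)$.
With $m$ points per sample, the $U$-statistic for the squared MMD is
\[
  \mmdsqu(\setX,\setY)
  = \frac{1}{(m)_2}\sum_{i\ne j}
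    \big[k(X_i,X_j)+k(Y_i,Y_j)-k(X_i,Y_j)-k(X_j,Y_i)\big],
\]
and the quantities to be estimated are
\[
  V_m = \Var\big[\mmdsqu(\setX,\setY)\big],
  \qquad
  \nu_m = \Var\big[\mmdsqu(\setX,\setY)-\mmdsqu(\setX,\setZ)\big].
\]
We prove the main result of \citet{sd}:
\emph{for every $m\ge2$ and $n\ge4$, the statistics \eqref{eq:final-mmd} and
\eqref{eq:final-diff}, computed in $\mathcal O(n^2)$ time from $n$ points per
sample, are unbiased for $V_m$ and $\nu_m$ respectively.}
We assume only that the variance being estimated is finite, and that $k$
evaluated at two different observations is integrable.
In their setting, where $k$ is positive semidefinite and $\sqrt{k(x,x)}$ is
integrable under each distribution, the second condition follows from
$\lvert k(x,y)\rvert\le\sqrt{k(x,x)\,k(y,y)}$.

Several ingredients are known.
Section~\ref{sec:var} is the classical decomposition of
\citet{hoeffding48,hoeffding61}; for $V_m$, its conclusion appears in operator
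form in \citet{wei}.
\citet{zhong} start from the analogous formula for unequal sample sizes,
but to estimate it they expand it again and, like \citet{sd}, apply
inclusion--exclusion moment by moment.
General unbiased variance estimators for $U$-statistics
\citep{shirahata,wang} can be applied to the tuples $(X_i,Y_i,Z_i)$,
but they never use the entries $k(X_i,Y_i)$, and so do not give
\eqref{eq:final-mmd} or \eqref{eq:final-diff}.
Correcting a first-order variance estimate by an estimate of the
second-order component is an idea of \citet{efron}.
Our within-sample estimate of that component equals the $U$-centered one of
\citet{szekely}, which \citet{zhang} explains, along with the divisor $n-2$
used below, by a least-squares analysis of variance;
writing it through double differences is familiar from estimating traces of
squared covariance matrices \citep[e.g.][]{blanchard}.

What this note adds is the one-line form \eqref{eq:main} of both estimators,
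and its derivation from row differences, which needs neither
inclusion--exclusion nor projection matrices.
None of the results above is assumed.
Unbiasedness is established by the end of Section~\ref{sec:correction};
the remainder only writes \eqref{eq:main} out in terms of kernel matrices.

\section{Variance expressions} \label{sec:var}

Let $A,B,C$ range over the names of the samples in use.
Both statistics have the form
\[
  T = \frac{1}{(m)_2}\sum_{A,B}\sum_{i\ne j} w_{AB}\,k(A_i,B_j)
\]
for a symmetric matrix $w$. In the order $X,Y,Z$,
\begin{equation} \label{eq:weights}
  w=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
  \ \text{for the MMD},
  \qquad
  w=\begin{pmatrix}0&-1&1\\-1&1&0\\1&0&-1\end{pmatrix}
  \ \text{for the difference}.
\end{equation}
Until Section~\ref{sec:final-mmd}, any symmetric $w$ will do.
Put $\mu_B(x)=\E k(x,B_1)$ and
\[
  f_A(x)=\sum_B w_{AB}\,\mu_B(x),
  \qquad
  e_{AB}(x,y)=w_{AB}\big[k(x,y)-\mu_B(x)-\mu_A(y)+\E k(A_1,B_2)\big].
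\]
The residual $e_{AB}(x,y)=e_{BA}(y,x)$ integrates to zero over
$x\sim\mathbb P_A$, and also over $y\sim\mathbb P_B$.
Substituting for $k$,
\begin{equation} \label{eq:decomp}
  T=\text{constant}+\frac2m\sum_A\sum_i f_A(A_i)
    +\frac{2}{(m)_2}\sum_{A,B}\sum_{i<j}e_{AB}(A_i,B_j).
\end{equation}
Let $\sigma_A^2=\Var f_A(A_1)$ and $\tau_{AB}=\E[e_{AB}(A_1,B_2)^2]$.
These are finite because $\Var T$ is: up to a constant, $\E[T\mid A_1]$ and
$\E[T\mid A_1,B_2]$ consist of just those terms of \eqref{eq:decomp}
that involve no other observation.

The only probabilistic fact we need is the following, for samples of any size.
\begin{quote}
$(\ast)$ \emph{The variables $f_A(A_i)$, one for each observation, and
$e_{AB}(A_i,B_j)$, one for each unordered pair of different observations,
are pairwise uncorrelated.}
\end{quote}
Indeed, two variables of the first kind are independent.
In any other pair, one member is a residual with an argument that does not
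occur in the other member, and integrating their product over that argument
gives zero.
Applying $(\ast)$ to \eqref{eq:decomp},
\begin{equation} \label{eq:var}
  \Var T=\frac4m\sum_A\sigma_A^2+\frac{2}{(m)_2}\sum_{A,B}\tau_{AB}.
\end{equation}

\section{Estimators of terms} \label{sec:est}

From now on each sample has $n\ge4$ points.
Let $\K_{AB}$ be the matrix with entries $k(A_i,B_\ell)$, and let $\Kt_{AA}$
be $\K_{AA}$ with zeros on its diagonal. Absorb the weights by setting
$\Gm_{AA}=w_{AA}\Kt_{AA}$, and $\Gm_{AB}=w_{AB}\K_{AB}$ for $A\ne B$.
With $\one$ a vector of ones, the sample variance of $u\in\mathbb R^p$,
$p \ge 2$, is
\begin{equation} \label{eq:s2}
  s^2(u)=\frac{1}{2(p)_2}\sum_{i\ne j}(u_i-u_j)^2
        =\frac{p\norm{u}^2-(\one\tp u)^2}{(p)_2}.
\end{equation}
The first form serves for taking expectations, the second for computing.

\subsection{Biased estimator} \label{sec:biased}

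For $i\ne j$, let $D_{AB}^{ij}$ be row $i$ of $\Gm_{AB}$ minus row $j$,
with coordinates $i$ and $j$ deleted if $A=B$.
Its length is $d_{AB}=n$ for $A\ne B$, and $d_{AA}=n-2$.
By the definition of the residuals, its coordinates are
\begin{equation} \label{eq:row}
  (D_{AB}^{ij})_\ell
  =\underbrace{w_{AB}\big[\mu_B(A_i)-\mu_B(A_j)\big]}_{\text{the same for all }\ell}
   +\,e_{AB}(A_i,B_\ell)-e_{AB}(A_j,B_\ell).
\end{equation}
The two deleted coordinates, $-(\Gm_{AA})_{ji}$ and $(\Gm_{AA})_{ij}$, add to
zero, so in every case
\begin{equation} \label{eq:rowsum}
  \one\tp D_{AB}^{ij}=(\Gm_{AB}\one)_i-(\Gm_{AB}\one)_j.
\end{equation}
Now form the vector of rescaled row sums $r_A=\sum_B\Gm_{AB}\one/d_{AB}$.
Averaging \eqref{eq:row} over its $d_{AB}$ coordinates and summing over $B$,
\[
  (r_A)_i-(r_A)_j
  =f_A(A_i)-f_A(A_j)
   +\sum_B\frac{1}{d_{AB}}\sum_\ell
      \big[e_{AB}(A_i,B_\ell)-e_{AB}(A_j,B_\ell)\big].
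\]
This has mean zero. No pair of observations occurs twice, because $B_\ell$ is
never the observation $A_i$ or $A_j$. Hence $(\ast)$ and \eqref{eq:s2} give
\begin{equation} \label{eq:bias}
  \E s^2(r_A)=\sigma_A^2+\sum_B\frac{\tau_{AB}}{d_{AB}}.
\end{equation}

\subsection{Bias correction} \label{sec:correction}

If we subtract two coordinates of \eqref{eq:row} instead of averaging them,
the shift cancels. What is left is a signed sum of the residuals of four
different pairs, which by $(\ast)$ has second moment $4\tau_{AB}$.
So $\E s^2(D_{AB}^{ij})=2\tau_{AB}$, and
\[
  \hat\tau_{AB}=\frac{1}{2(n)_2}\sum_{i\ne j}s^2(D_{AB}^{ij})
\]
is unbiased for $\tau_{AB}$.
Comparing \eqref{eq:bias} with \eqref{eq:var}, we conclude that
\begin{equation} \label{eq:main}
  \boxed{\;
  \hat v=\frac4m\sum_A s^2(r_A)
   +\sum_{A,B}\left(\frac{2}{(m)_2}-\frac{4}{m\,d_{AB}}\right)\hat\tau_{AB}
  \;}
\end{equation}
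is unbiased for $\Var T$.

\subsection{Sub-expressions in matrix form} \label{sec:matrix}

Two further uses of \eqref{eq:s2} carry out the sums over pairs of rows:
\begin{align*}
  R_{ABC}&:=\frac12\sum_{i\ne j}(\one\tp D_{AB}^{ij})(\one\tp D_{AC}^{ij})
    =n\,\one\tp\Gm_{AB}\tp\Gm_{AC}\one
     -(\one\tp\Gm_{AB}\one)(\one\tp\Gm_{AC}\one),
\\
  Q_{AB}&:=\frac12\sum_{i\ne j}\norm{D_{AB}^{ij}}^2
    =(n-\delta_{AB})\norm{\Gm_{AB}}_F^2-\norm{\Gm_{AB}\tp\one}^2,
\end{align*}
where $\delta_{AB}$ is $1$ if $A=B$ and $0$ otherwise.
The first is the bilinear version of \eqref{eq:s2}, applied to the row sums
through \eqref{eq:rowsum}.
The second is \eqref{eq:s2} applied to each column of $\Gm_{AB}$, without its
diagonal entry if $A=B$.
In these terms,
\[
  s^2(r_A)=\frac{1}{(n)_2}\sum_{B,C}\frac{R_{ABC}}{d_{AB}\,d_{AC}},
  \qquad
  \hat\tau_{AB}=\frac{d_{AB}\,Q_{AB}-R_{ABB}}{(n)_2\,(d_{AB})_2}.
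\]
Thus $\hat v$ needs only the row sums, column sums and Frobenius norms of the
kernel matrices, all available from one $\mathcal O(n^2)$ pass.
When we insert these expressions in \eqref{eq:main}, the only quantity to
appear twice is $R_{ABB}$. Its two coefficients combine by
$2(m-1)(d-1)+(2m-2-d)=(2m-3)d$, leaving
\begin{equation} \label{eq:matrix}
  \hat v
  =\sum_{A,B}
     \frac{2\big[(2m-3)R_{ABB}-(2m-2-d_{AB})Q_{AB}\big]}
          {(m)_2\,(n)_2\,(d_{AB})_2}
  +\sum_A\sum_{B\ne C}\frac{4R_{ABC}}{m\,(n)_2\,d_{AB}\,d_{AC}}.
\end{equation}

\subsection{Final estimator for one MMD} \label{sec:final-mmd}

In \eqref{eq:weights} all nonzero weights are $\pm1$, and the first sum of
\eqref{eq:matrix} does not depend on their signs.
When $w_{AA}\ne0$, its $(A,A)$ term has $d_{AA}=n-2$ and equals
\[
  I_A=\frac{2}{(m)_2(n)_4}\Big[
      2(mn+m-2n)\norm{\Kt_{AA}\one}^2
     -(2m-3)(\one\tp\Kt_{AA}\one)^2
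     -(n-1)(2m-n)\norm{\Kt_{AA}}_F^2\Big].
\]
When $A\ne B$ and $w_{AB}\ne0$, its $(A,B)$ and $(B,A)$ terms have $d_{AB}=n$
and add up to
\begin{align*}
  J_{AB}=\frac{4}{(m)_2\,n^2(n-1)^2}\Big[
    &(mn+m-2n-1)\big(\norm{\K_{AB}\one}^2+\norm{\K_{AB}\tp\one}^2\big)
\\  &-(2m-3)(\one\tp\K_{AB}\one)^2-n(2m-n-2)\norm{\K_{AB}}_F^2\Big].
\end{align*}
Each row $A$ of either matrix in \eqref{eq:weights} has exactly two nonzero
entries, whose product is $-1$. It therefore contributes two equal terms to
the second sum of \eqref{eq:matrix}, with that sign.
For the first matrix, $\hat v$ is thus
\begin{equation} \label{eq:final-mmd}
\begin{aligned}
  \hat V_m=I_X+I_Y+J_{XY}
  &-\frac{8}{mn(n)_3}\Big[n\,\one\tp\Kt_{XX}\K_{XY}\one
      -(\one\tp\Kt_{XX}\one)(\one\tp\K_{XY}\one)\Big]
\\&-\frac{8}{mn(n)_3}\Big[n\,\one\tp\Kt_{YY}\K_{XY}\tp\one
      -(\one\tp\Kt_{YY}\one)(\one\tp\K_{XY}\one)\Big].
\end{aligned}
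\end{equation}
This agrees term for term with equation (5) of \citet{sd}.

\subsection{Final estimator for a difference of MMDs} \label{sec:final-diff}

For the second matrix in \eqref{eq:weights}, the rows $X$, $Y$, $Z$ supply the
three brackets below in that order, and $\hat v$ is
\begin{equation} \label{eq:final-diff}
\begin{aligned}
  \hat\nu_m=I_Y+I_Z+J_{XY}+J_{XZ}
  &-\frac{8}{mn^3(n-1)}\Big[n\,\one\tp\K_{XY}\tp\K_{XZ}\one
      -(\one\tp\K_{XY}\one)(\one\tp\K_{XZ}\one)\Big]
\\&-\frac{8}{mn(n)_3}\Big[n\,\one\tp\Kt_{YY}\K_{XY}\tp\one
      -(\one\tp\Kt_{YY}\one)(\one\tp\K_{XY}\one)\Big]
\\&-\frac{8}{mn(n)_3}\Big[n\,\one\tp\Kt_{ZZ}\K_{XZ}\tp\one
      -(\one\tp\Kt_{ZZ}\one)(\one\tp\K_{XZ}\one)\Big].
\end{aligned}
\end{equation}
This is their equation (6).
Since both statistics are instances of \eqref{eq:main}, we have
$\E\hat V_m=V_m$ and $\E\hat\nu_m=\nu_m$, as claimed.

\end{document}
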